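# A graphical criterion for consistent estimation of causal effects in linear models with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entner, Hoyer and Spirtes (2012) use non-Gaussian disturbances to test whether least squares adjustment estimates a causal effect consistently. Their analysis relies on the covariance matrix. We ask what happens when this matrix does not exist. We consider linear acyclic models with hidden variables and pre-treatment covariates, in which each disturbance has either finite variance or a power-law tail of index below two. For generic coefficients we find the exact exponent of the estimation error for every adjustment set, in terms of systems of disjoint directed paths. The back-door criterion turns out to be neither necessary nor sufficient for consistency, although it stays sufficient whenever the means are finite. For non-Gaussian disturbances in our class with finite means, and generic coefficients, we also characterize when the two residuals are asymptotically independent. The exponent can be computed in polynomial time, but deciding whether some adjustment set makes it negative is NP-complete.

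## 1 Introduction

To estimate the effect of a treatment $x$ on an outcome $y$, Entner et al. (2012) regress $x$ on a covariate set $Z$, regress $y$ on $x$ and $Z$, and test the two residuals for independence. They relate three properties of $Z$: it is admissible, the residuals are asymptotically independent, and the estimator is consistent. With finite variances, non-Gaussian disturbances and generic coefficients, the three coincide.

Heavy tails are a common form of non-Gaussianity, and the Darmois-Skitovitch theorem behind the test needs no moments. So it is natural to ask *which sets give a consistent estimator, and which give independent residuals, when variances may be infinite.*

We answer this for power-law tails and generic coefficients. Theorem 1 gives the exponent of the estimation error. Theorem 2 treats the residuals when means are finite, and Theorem 3 treats the search for a set. The examples in Sections 6 and 7 separate the three properties. In one of them no admissible set exists, yet least squares is consistent and the residuals certify it.

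Graphical results on the validity and efficiency of least squares adjustment (Pearl, 2009; Henckel et al., 2022) assume finite variances. Heavy-tailed regression has been studied for errors independent of the regressors (Blattberg and Sargent, 1971; Samorodnitsky et al., 2007). Davis and Resnick (1986) analyze heavy-tailed cross-products, and Cohen et al. (2020) discuss random limits of sample correlations. The idea that a dominant source of variation can swamp confounding is old (Wold and Faxér, 1957; Stock, 1987), and heavy tails have been used for causal discovery (Gnecco et al., 2021). We know of no earlier criterion for adjustment that covers general graphs with hidden variables and unequal tails.

## 2 Definitions and background

Here we fix the model, introduce the graphical notions used in the criterion, and relate them to admissibility.

As in Entner et al. (2012), the variables $\mathcal V=\{x,y\}\cup\mathcal W\cup\mathcal U$ follow a linear model $\mathbf v:=B\mathbf v+\mathbf e$ on a directed acyclic graph $\mathcal G$. The disturbances $e_j$ are independent and non-constant. The variables in $\mathcal W$ are observed and those in $\mathcal U$ are hidden. All of these precede $x$, which precedes $y$. The effect of $x$ on $y$ is $\alpha$. Given $n$ independent observations and $Z\subseteq\mathcal W$, we fit

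$$x=b_0+\mathbf b^T\mathbf z+r_x,\qquad y=c_0+ax+\mathbf c^T\mathbf z+r_y \tag{1}$$

by ordinary least squares (OLS). The estimator $a$ is *consistent* if $a\to\alpha$ in probability.

Let $\mathcal G_0$ be $\mathcal G$ without the edge $x\to y$. The set $Z$ is *admissible*, meaning that it satisfies the back-door criterion, if it d-separates $x$ and $y$ in $\mathcal G_0$. Replacing $y$ by $y-\alpha x$ gives a linear model on $\mathcal G_0$, whose reduced form we write as $A\mathbf e$.

We denote by $A_T$ the rows of $A$ in $T$, and by $A_{T,I}$ their restriction to the columns in $I$. For $j\notin T$ we write $T+j$ for $T\cup\{j\}$. We put $M=A_{Z+x}$ and $N=A_{Z+y}$, with $x$ and $y$ in the last rows, and write $M_I$ and $N_I$ for their columns in $I$.

**Assumption (T).** Each $e_j$ either has finite variance, in which case we set $\theta_j=1/2$, or satisfies $P(|e_j|>t)\sim C_jt^{-1/\theta_j}$ as $t\to\infty$, for some $\theta_j>1/2$ and $C_j>0$.

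A larger $\theta_j$ means a heavier tail, and the mean is finite exactly when $\theta_j<1$. We assume neither symmetry nor a density.

A vertex set $I$ is *linked* to a set $T$ of the same size if $\mathcal G_0$ contains $|T|$ vertex-disjoint directed paths from $I$ to $T$. Paths of length zero are allowed. The *weight* of $I$ is $\theta(I)=\sum_{j\in I}\theta_j$.

- Let $\Theta(T)$ be the largest weight of a set linked to $T$. A linked set attaining it is *heaviest for $T$*.
- A set is *confounding* if it is linked both to $Z+x$ and to $Z+y$. Let $\Theta^*$ be the largest weight of a confounding set, or $-\infty$ if there is none.

A statement holds for *generic* coefficients if it holds outside the zero set of a non-zero polynomial in the edge coefficients of $\mathcal G_0$. The polynomial may depend on the disturbance distributions.

**Lindström-Gessel-Viennot Lemma** (Lindström, 1973; Gessel and Viennot, 1985). *The minor $\det A_{T,I}$ is a signed sum, over the systems of vertex-disjoint directed paths from $I$ to $T$, of the products of their edge coefficients.*

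Different systems use different edge sets. Hence, generically, $\det A_{T,I}\neq0$ exactly when $I$ is linked to $T$.

We will also use a grading. Give the coefficient of an edge $i\to j$ the degree $1_{\{i\}}-1_{\{j\}}\in\mathbb Z^{\mathcal V}$. Degrees telescope along paths, so

$$\det A_{T,I}\text{ is homogeneous of degree }1_I-1_T. \tag{2}$$

**Lemma 1.**

*(a) $Z$ is admissible if and only if there is no confounding set.*

*(b) Every heaviest set for $Z+x$ has the form $K+j$ with $K$ heaviest for $Z$, where $K$ can be chosen so that some $K+l$ is heaviest for $Z+y$.*

*Proof of Lemma 1.* (a) In linear Gaussian models, d-separation is equivalent to the vanishing of the partial covariance for all parameter values (Spirtes et al., 2000). So $Z$ is admissible exactly when $\det(MSN^T)=0$ for all coefficients and all positive diagonal $S$. Writing $S^I=\prod_{j\in I}S_j$, the Cauchy-Binet formula gives

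$$\det(MSN^T)=\sum_I\det M_I\det N_I\,S^I .$$

This vanishes identically exactly when no set is confounding. The argument is the one used for trek separation by Sullivant et al. (2010).

(b) Take generic coefficients, so that the sets linked to $T$ are the column bases of $A_T$. List the vertices by decreasing $\theta_j$, and select each column that is not in the span of the earlier ones. This *greedy rule* yields a heaviest set. Any given heaviest set is obtained by breaking ties in its favor. A column selected for $A_Z$ is still selected after a row is added. Using one order for $Z$, $Z+x$ and $Z+y$ proves the claim. ∎

## 3 The exponent of the estimation error

In this section we state and prove the main result. Define

$$\tau_x=\Theta(Z+x)-\Theta(Z),\qquad \tau_y=\Theta(Z+y)-\Theta(Z).$$

These are the weights $\theta_j$ and $\theta_l$ in Lemma 1(b). They measure the heaviest variation left in $x$ and in $y-\alpha x$ after adjustment. Put

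$$\rho(Z)=\max\Big\{\,2\Theta^*-2\Theta(Z+x),\ \ \tau_y-\tau_x-\min(\tau_x,\tau_y,1)\Big\}. \tag{3}$$

The first term accounts for confounding and the second for sampling noise.

**Theorem 1.** *Under Assumption (T), the following statements hold for generic coefficients, with $\rho=\rho(Z)$.*

*(a) For every $\varepsilon>0$, $\ a-\alpha=O_P(n^{\rho+\varepsilon})$.*

*(b) $n^{-\rho}(a-\alpha)$ does not tend to zero in probability. Hence $a$ is consistent if and only if $\rho<0$.*

*(c) If all disturbances have finite means, then $a$ is consistent if and only if no heaviest set for $Z+x$ is confounding.*

Thus the back-door criterion forbids all confounding sets, while consistency under finite means forbids only the heaviest ones. By the greedy rule, the condition in (c) depends only on how the tails are ordered. If all $\theta_j$ are equal, then $\rho<0$ is exactly the back-door criterion.

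For the proof, let $E_j\in\mathbb R^n$ hold the sample values of $e_j$, and let $Q$ be the matrix of inner products of the centered vectors $E_j$. From now on $S$ is the diagonal of $Q$, and $R=S^{-1/2}QS^{-1/2}$ is the sample correlation matrix. It is defined with probability tending to one.

**Lemma 2.**

*(a) For arbitrary disturbances and $j\ne l$, $\ R_{jl}=O_P(n^{-1/2})$.*

*(b) Under (T), the variables $S_j/n^{2\theta_j}$ converge jointly in distribution to independent positive variables $\Lambda_j$. Each $\Lambda_j$ is constant if $\theta_j=1/2$, and otherwise has a density with unbounded support. For $j\neq l$ and $\varepsilon>0$,*

$$R_{jl}=O_P\big(n^{-\min(\theta_j,\theta_l,1)+\varepsilon}\big).$$

*Proof of Lemma 2.* (a) Permuting the entries of $E_l$ does not change the joint distribution. The average of $R_{jl}^2$ over all such permutations is $1/(n-1)$ (Pitman, 1937).

(b) We may center every disturbance that has a mean. The Marcinkiewicz-Zygmund law states that a sum of $n$ independent copies of $X$ is almost surely $o(n^{1/q})$, provided that $0<q<2$, $E|X|^q<\infty$, and $EX=0$ if $q\ge1$. For $\theta_j\ge\theta_l$ it gives

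$$\mathbf 1^TE_j=O_P(n^{\theta_j+\varepsilon}),\qquad \mathbf 1^TE_l=O_P(n^{\theta_l+\varepsilon}),\qquad E_j^TE_l=O_P(n^{\theta_j+\varepsilon}).$$

So centering changes $\|E_j\|^2$ by $o_P(n^{2\theta_j})$. If $\theta_j=1/2$, the limit of $S_j/n$ is the variance. Otherwise $e_j^2$ has a power-law tail of index $1/(2\theta_j)<1$, and the limit is a positive stable variable (Feller, 1971, Ch. XIII.6).

Finally, $Q_{jl}=O_P(n^{\theta_j+\varepsilon}+n^{\theta_j+\theta_l-1+2\varepsilon})$. Dividing by $\sqrt{S_jS_l}$ gives the last claim. ∎

Expanding a minor of $R$ and counting off-diagonal factors, Lemma 2(a) gives

$$\frac{\det Q_{I,J}}{\sqrt{S^IS^J}}=\begin{cases}1+O_P(1/n)& I=J,\\ \pm R_{jl}+O_P(1/n)& I=K+j,\ J=K+l,\ j\ne l,\\ O_P(1/n)&|I\setminus J|\ge2.\end{cases}\tag{4}$$

By Cramer's rule and the Cauchy-Binet formula,

$$a-\alpha=\frac{F}{\det(MQM^T)},\qquad F=\det(MQN^T)=\sum_{I,J}\det M_I\,\det N_J\,\det Q_{I,J}. \tag{5}$$

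All eigenvalues of $R$ are $1+O_P(n^{-1/2})$. Therefore

$$\det(MQM^T)=\big(1+O_P(n^{-1/2})\big)\sum_I(\det M_I)^2S^I. \tag{6}$$

For generic coefficients, this quantity divided by $n^{2\Theta(Z+x)}$ has a positive limit in distribution. It remains to show that $F$ has exponent $\max(2\Theta^*,\sigma)$, where

$$\sigma=\Theta(Z+x)+\Theta(Z+y)-\min(\tau_x,\tau_y,1).$$

*Proof of Theorem 1(a).* In a non-zero term of (5), $I$ is linked to $Z+x$ and $J$ is linked to $Z+y$. There are four cases.

1. $I=J$. This set is confounding, so the term is $O_P(n^{2\Theta^*})$.

2. $|I\setminus J|\ge2$. By (4) the term is $O_P(n^{\theta(I)+\theta(J)-1})$, which is $O_P(n^\sigma)$.

3. $I=K+j$ and $J=K+l$ with $j\neq l$, and $K$ is linked to $Z$. By (4) and Lemma 2(b), the exponent of the term is at most $\varepsilon$ plus the largest of
$$\theta(K)+\theta(J),\qquad\theta(I)+\theta(K),\qquad\theta(I)+\theta(J)-1.$$
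Since $\theta(K)\le\Theta(Z)$, each of these is at most $\sigma$.

4. As in case 3, but $K$ is not linked to $Z$. Then $A_Z\lambda=0$ for some $\lambda\ne0$ supported on $K$. Since $M_I$ is invertible, $\lambda$ spans the kernel of $A_{Z,I}$. Since $N_J$ is invertible, $A_y\lambda\ne0$. Hence $N_I$ is invertible, and $I$ is confounding. By symmetry so is $J$, and the term is $O_P(n^{2\Theta^*})$. ∎

The lower bound requires a lower bound on one off-diagonal minor.

**Lemma 3.** *Assume (T), and let $j,l\notin K$ be distinct. Then $\det Q_{K+j,K+l}$ is not $o_P\big(n^{2\theta(K)+\theta_j+\theta_l-\min(\theta_j,\theta_l,1)}\big)$.*

*Proof of Lemma 3.* Write $X_n\succeq t_n$ if there is $c>0$ such that $P(|X_n|\ge ct_n)\ge c$ for all large $n$. We first show two facts about a random vector $\xi\in\mathbb R^n$ that is independent of a column $E_l$.

(i) If $\xi_1\succeq t_n$, then $\xi^TE_l\succeq t_n$.

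(ii) If $\xi_2,\dots,\xi_n$ are identically distributed and $\xi_2\succeq t_n$, then $\xi^TE_l\succeq t_nn^{\theta_l}$.

Let $\delta$ be $E_l$ minus an independent copy. Since $P(|\xi^T\delta|\ge2s)\le2P(|\xi^TE_l|\ge s)$, it suffices to treat $\xi^T\delta$. Given $\xi$ and all $|\delta_i|$, the signs of the non-zero $\delta_i$ are independent and uniform. By the Paley-Zygmund inequality,

$$|\xi^T\delta|\ge\tfrac12\Big(\sum_i\xi_i^2\delta_i^2\Big)^{1/2}$$

with conditional probability at least $3/16$. Keeping only $i=1$ gives (i).

In (ii), with probability at least $c/2$ there are at least $c(n-1)/2$ indices with $|\xi_i|\ge ct_n$. The sum of $\delta_i^2$ over that many indices is $\succeq n^{2\theta_l}$. For $\theta_l=1/2$ this follows from the law of large numbers. Otherwise the largest summand suffices, because $P(|\delta_i|>t)\ge P(|e_l|>2t)P(|e_l|\le t)$. This proves (ii).

Now assume, by symmetry, that $\theta_j\ge\theta_l$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathbf 1$ and the columns $E_k$, $k\in K$. The Schur complement formula gives

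$$\det Q_{K+j,K+l}=\pm\det Q_{K,K}\cdot E_j^T\Pi E_l,$$

and $\det Q_{K,K}/n^{2\theta(K)}$ has a positive limit in distribution.

Since $E(1-\Pi_{11})\le(|K|+1)/n$, we have $\Pi_{11}\succeq1$. For $i\ne i'$ we can write $\Pi_{ii'}=-1/n-q_i^Tq_{i'}$ with $q_i\in\mathbb R^{|K|}$. Among any $|K|+2$ vectors in $\mathbb R^{|K|}$, two have a non-negative inner product. The observations are exchangeable, so

$$P(\Pi_{12}\le-1/n)\ge\tbinom{|K|+2}{2}^{-1}.$$

Applying (i) and (ii) to the first row of $\Pi$ gives $(\Pi E_l)_1\succeq\max(1,n^{\theta_l-1})$. The vector $\Pi E_l$ is exchangeable and independent of $E_j$. A second use of (ii) gives $E_j^T\Pi E_l\succeq n^{\theta_j+\theta_l-\min(\theta_l,1)}$. ∎

*Proof of Theorem 1(b).* Let $t_n=n^{\max(2\Theta^*,\sigma)}$. We regard $F$ as a random polynomial of bounded degree in the edge coefficients. This is possible because $Q$ does not depend on them.

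Suppose that $F=o_P(t_n)$ at every point of a set that is not contained in the zero set of any non-zero polynomial. The evaluations at these points span the dual of the space of polynomials of the given degree. So each coefficient of $F$ is a fixed linear combination of finitely many such evaluations, and is $o_P(t_n)$. It therefore suffices to find one coefficient of $F$ that is not $o_P(t_n)$.

By (2), terms of (5) with different values of $1_I+1_J$ have no monomial in common.

If $2\Theta^*\ge\sigma$, take a confounding set $I$ of weight $\Theta^*$. The only term with the value $2\cdot1_I$ is $\det M_I\det N_I\det Q_{I,I}$. The first two factors are non-zero polynomials, and $\det Q_{I,I}/t_n$ has a positive limit in distribution.

If $2\Theta^*<\sigma$, take $K,j,l$ as in Lemma 1(b). The sets $K+j$ and $K+l$ cannot both be confounding, since their weights sum to more than $\sigma$. Hence $j\ne l$, and $\det M_{K+l}\det N_{K+j}$ vanishes identically. The only remaining term with the value $1_{K+j}+1_{K+l}$ is

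$$\det M_{K+j}\,\det N_{K+l}\,\det Q_{K+j,K+l}.$$

Again the first two factors are non-zero polynomials. By Lemma 3, the third is not $o_P(n^\sigma)$. ∎

*Proof of Theorem 1(c).* With finite means, $\tau_x,\tau_y\in[1/2,1)$. The second term of (3) is then $\max(\tau_x,\tau_y)-2\tau_x<0$. The first term is at most zero, with equality exactly when a heaviest set for $Z+x$ is confounding. ∎

## 4 When the residuals are independent

We now turn to the test. Let $\hat\phi(s,t)$ be the empirical characteristic function of the fitted pairs $(r_x,r_y)$, and let $\mu$ be the standard Gaussian measure on $\mathbb R^2$. We measure dependence by

$$D_n=\int\big|\hat\phi(s,t)-\hat\phi(s,0)\hat\phi(0,t)\big|^2\,d\mu,$$

the kernel statistic of Gretton et al. (2008). We call the residuals *asymptotically independent* if $D_n\to0$ in probability.

Let $J_x$ be the set of vertices $j$ such that $K+j$ is linked to $Z+x$ for some $K$ that is heaviest for $Z$. Define $J_y$ in the same way from $Z+y$. These sets take the place of the active paths in Lemma 1 of the supplement to Entner et al. (2012).

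**Theorem 2.** *Suppose that all disturbances have finite means.*

*(a) If $Z$ is admissible, then $a$ is consistent and the residuals are asymptotically independent. If $e_x$ is non-Gaussian and the residuals are asymptotically independent, then $a$ is consistent. Neither statement needs (T) or generic coefficients.*

*(b) Assume (T), non-Gaussian disturbances and generic coefficients. If $J_x\cap J_y=\emptyset$, then $D_n=O_P(n^{-\kappa})$ for some $\kappa>0$. Otherwise $D_n$ converges in distribution to an almost surely positive limit.*

*(c) Assume (T). For all coefficients, $a$ converges in distribution. If $\theta_x>1/2$ and $\theta_x\ge\theta_j$ for every ancestor $j$ of $x$, then $\alpha$ lies in the support of the limit. In that case a constant limit can only be $\alpha$.*

Under the assumptions of (b), the rule "accept if $D_n\le1/\log n$" therefore decides whether $J_x\cap J_y=\emptyset$ with error probability tending to zero. Section 7 shows that a permutation test at a fixed level cannot replace this rule.

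The proof uses the following lemma. It says that OLS behaves as if the random sums of squares $S_j$ were the variances.

**Lemma 4.** *Assume finite means. Regress a linear form $m\mathbf e$ on $T=Z$ or $T=Z+x$, and let $\hat\beta$ be the vector of OLS slopes. Let $\beta(S)$ be the vector of population slopes when the disturbance variances are $S_j$. Then*

$$\beta(S)=\sum_I\pi_I\beta^I,\qquad \pi_I=\frac{(\det A_{T,I})^2S^I}{\sum_J(\det A_{T,J})^2S^J}, \tag{7}$$

*where $I$ ranges over the column bases of $A_T$, and $\beta^I$ solves $\beta^TA_{T,I}=m_I$. Moreover $\hat\beta-\beta(S)=o_P(1)$. Under (T) this difference is $O_P(n^{-\kappa})$ for some $\kappa>0$.*

Identity (7) goes back to Jacobi; see Ben-Tal and Teboulle (1990).

*Proof of Lemma 4.* Let $L$ be $A_T$ with row $i$ replaced by $m$. Then

$$\hat\beta_i=\det(A_TQL^T)/\det(A_TQA_T^T).$$

Replacing $Q$ by $S$ and expanding gives (7). In particular $\beta(S)$ is bounded.

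Let $H$ be the largest value of $S^I$ over the bases of $A_T$. By (4) and the argument for (6), it suffices to show that each term with $I\ne J$ in the expansion of the numerator is $o_P(H)$. Such a term is $O_P(n^{-1/2})\sqrt{S^IS^J}$, where $I$ is a basis of $A_T$ and $\det L_J\ne0$.

Expanding $\det L_J$ along row $i$ shows that the columns $J\setminus\{l\}$ of $A_T$ are independent for some $l\in J$. They extend by some column $j$ to a basis. Hence $S^J\le HS_l/S_j$.

A finite mean gives $S_l\le\|E_l\|_\infty\|E_l\|_1=o_P(n^2)$. Also $1/S_j=O_P(1/n)$, because $S_j$ is at least half the sum of squared differences over disjoint pairs of observations. So $S_l/S_j=o_P(n)$, and the term is $o_P(H)$. Under (T), the same calculation bounds the term by $O_P(Hn^{\max_k\theta_k-1})$. ∎

Up to constants, write $r_x=d_x\mathbf e$ and $r_y=d_y\mathbf e$. Let $d_0\mathbf e$ be the fitted residual of $y-\alpha x$ on $Z$. Then

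$$d_y=d_0-(a-\alpha)d_x. \tag{8}$$

By Lemma 4 these vectors are bounded in probability. The empirical characteristic function of $\mathbf e$ converges uniformly on compact sets, so

$$D_n=D(d_x,d_y)+o_P(1). \tag{9}$$

Here $D(d,d')$ is the population statistic for $(d\mathbf e,d'\mathbf e)$. It is continuous, and vanishes exactly when the two forms are independent. This is the case if $d$ and $d'$ have disjoint supports. The converse for non-Gaussian disturbances is classical.

**Darmois-Skitovitch Theorem** (Darmois, 1953; Skitovitch, 1953). *If $d\mathbf e$ and $d'\mathbf e$ are independent, then $d_jd'_j=0$ for every non-Gaussian $e_j$.*

*Proof of Theorem 2(a).* Let $d_x(S)$ and $d_0(S)$ be the population versions of $d_x$ and $d_0$. If $Z$ is admissible, the partial covariance $d_x(S)\,S\,d_0(S)^T$ is zero for every positive diagonal $S$. Lemma 4 then gives $a\to\alpha$.

Differentiate this identity with respect to $S_j$. The derivatives of $d_x(S)$ and $d_0(S)$ lie in the row space of $A_Z$, which is $S$-orthogonal to both vectors. What remains is $d_{x,j}(S)\,d_{0,j}(S)=0$. By Lemma 4, (8) and (9), we get $D_n\to0$.

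For the second statement, suppose $D_n\to0$. Every subsequential limit law of $(d_x,d_y)$ is then concentrated on $\{D=0\}$. The coefficient of $e_x$ is $1$ in $d_x$ and $\alpha-a$ in $d_y$. As in Entner et al. (2012), the Darmois-Skitovitch theorem gives $a\to\alpha$. ∎

*Proof of Theorem 2(b).* By (7) and the Schur complement formula,

$$d_{x,j}(S)=\frac{\sum_{K\not\ni j}\pm\det A_{Z,K}\,\det M_{K+j}\,S^K}{\sum_K(\det A_{Z,K})^2S^K}. \tag{10}$$

The same holds for $d_0(S)$ with $N$ in place of $M$. The sets $K$ that are not heaviest for $Z$ contribute $O_P(n^{-\kappa})$. Here and below, $\kappa>0$ may change from line to line.

Suppose that $J_x\cap J_y=\emptyset$. By Lemma 1(b), no heaviest set for $Z+x$ is confounding, so Theorem 1 gives $a-\alpha=O_P(n^{-\kappa})$. Hence $(d_x,d_y)$ is within $O_P(n^{-\kappa})$ of a fixed bounded set of pairs supported on $J_x$ and $J_y$ respectively.

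At each fixed pair in this set the two forms are independent. The permutation identity in Lemma 2(a) then shows that the sample statistic has mean at most $1/(n-1)$. Its maximum over a grid of mesh $n^{-\eta}$ is thus $O_P(n^{\eta|\mathcal V|-1})$. Its square root is Lipschitz in the pair, with a constant proportional to the sample mean of $\|\mathbf e\|$. Taking $\eta$ small gives $D_n=O_P(n^{-\kappa})$.

Suppose instead that $j\in J_x\cap J_y$. By Lemmas 2 and 4, $(d_x,d_0,a)$ converges in distribution. The limit of (10) keeps the heaviest $K$ and replaces $S$ by $\Lambda$. By (2), the terms in its numerator cannot cancel as polynomials in the edge coefficients. So for generic coefficients the numerator is a non-zero polynomial in the non-constant $\Lambda_k$. These have a joint density, and hence $d_{x,j}\ne0$ almost surely in the limit. The same holds for $d_{0,j}$.

By (8), the limiting residuals share $e_j$ when the limit of $a$ equals $\alpha$, and share $e_x$ otherwise. In both cases $D>0$, and (9) completes the proof. ∎

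*Proof of Theorem 2(c).* Let $\mathcal H$ be the family of column bases of $M$ of largest weight. By Lemmas 2 and 4, $a-\alpha$ converges in distribution to

$$\frac{\sum_{I\in\mathcal H}\det M_I\det N_I\,\Lambda^I}{\sum_{I\in\mathcal H}(\det M_I)^2\,\Lambda^I}. \tag{11}$$

Column $x$ of $N$ is zero, so the numerator does not involve $\Lambda_x$. Under the stated condition, every column of $M$ that is heavier than column $x$ has last entry zero, while column $x$ has last entry one. By the greedy rule, some $I\in\mathcal H$ contains $x$. Thus (11) tends to zero as $\Lambda_x\to\infty$. Since $\Lambda_x$ is unbounded and independent of the other $\Lambda_k$, zero lies in the support of (11). ∎

## 5 Searching for an adjustment set

When all tails are equal, one can decide in linear time whether a consistent set exists, since this amounts to finding an admissible set (van der Zander et al., 2019). Here we show that two kinds of tail already make the problem hard.

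**Theorem 3.** *Let $\mathcal G$, $\mathcal W$ and rational weights $\theta_j\ge1/2$ be given.*

*(a) For a given $Z$, the exponent $\rho(Z)$ can be computed in polynomial time.*

*(b) Let $O$ be the set of parents of $y$ other than $x$. If $O\subseteq\mathcal W$, then $\rho(O)\le\rho(Z)$ for every $Z$ with $\rho(Z)<0$.*

*(c) Deciding whether some $Z\subseteq\mathcal W$ has $\rho(Z)<0$ is NP-complete, even if every $\theta_j$ is $1/2$ or $2/3$.*

The set $O$ is the optimal adjustment set of Henckel et al. (2022). Part (b) shows that it also has the best exponent, including against consistent sets that are not admissible.

*Proof of Theorem 3(a).* Each $\Theta(T)$ is the value of a maximum-profit flow with unit vertex capacities, in which a path starting at $j$ earns $\theta_j$.

For $\Theta^*$, take a reversed copy and an ordinary copy of $\mathcal G_0$. Join each $j$ in the first copy to $j$ in the second by an arc of profit $\theta_j$. Send $|Z|+1$ units from $Z+x$ in the first copy to $Z+y$ in the second, with unit vertex capacities. The sets of joining arcs used by integral flows are exactly the confounding sets. All these are minimum-cost flow problems. ∎

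*Proof of Theorem 3(b).* A set linked to $O+y$ must contain $y$, so it is not linked to $O+x$. Hence $O$ has no confounding set, and $\tau_y(O)=\theta_y\le\tau_y(Z)$. The second term of (3) is non-decreasing in $\tau_y$ and decreasing in $\tau_x$. It remains to prove that $\tau_x(O)\ge\tau_x(Z)$.

Fix generic coefficients and one greedy order. Let $K$ and $K+j$ be the sets selected for $Z$ and $Z+x$. There is a vector $\lambda$, supported on $j$ and the earlier elements of $K$, with $A_Z\lambda=0$ and $A_x\lambda\ne0$.

Since $\rho(Z)<0$, the set $K+j$ is not confounding. So $A_y\lambda=0$ for all values of the coefficients on the edges into $y$. These coefficients do not affect $\lambda$, and therefore $A_O\lambda=0$. On the columns up to $j$, the matrix $A_{O+x}$ thus has larger rank than $A_O$. The extra column selected for $O+x$ comes no later than $j$, which gives $\tau_x(O)\ge\theta_j=\tau_x(Z)$. ∎

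*Proof of Theorem 3(c).* Membership in NP follows from (a). For hardness we reduce from Set Cover (Karp, 1972), which asks whether at most $k$ members of a given family cover $\{1,\dots,m\}$. The construction is related to the hardness of finding short circuits in transversal matroids (McCormick, 1983). Put $h=m+k+1$, and let $\mathcal G_0$ consist of $x$, $y$ and the following:

- hidden *middle* vertices $f_i$, one for each element $i$, and $g_s$, one for each member $s$ of the family, with edges $f_i\to y$;
- covariates $w_s$ with parent $g_s$, and covariates $w_{is}$ with parents $f_i$ and $g_s$ whenever $i\in s$;
- $h$ hidden *heavy roots*, each a parent of $x$ and of every middle vertex;
- a hidden vertex $u$ with edges to $x$ and $y$.

The heavy roots have weight $2/3$ and all other vertices have weight $1/2$. A linked set is therefore heaviest when it contains as many heavy roots as possible. We use the criterion of Theorem 1(c).

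Suppose that there is a cover of size $k'\le k$. Let $Z$ contain $w_s$ for each $s$ in the cover, and for each $i$ one $w_{is}$ with $s$ in the cover. Any $m+k'+1$ heavy roots are linked to $Z+x$, so the heaviest sets consist of heavy roots. All paths from heavy roots to $Z+y$ pass through a fixed set of $m+k'$ middle vertices. Hence no heaviest set is confounding.

Suppose now that there is no such cover, and take any $Z$. Choose a maximum matching between $Z$ and its middle parents. Let it have size $\nu$ and cover $Z_0\subseteq Z$. A set linked to $Z+x$ contains at most $\min(h,\nu+1)$ heavy roots.

If $\nu\ge h$, link all heavy roots to $h$ members of $Z_0$. The heavy roots, the other members of $Z$, and $u$ together form a heaviest set that is confounding.

If $\nu<h$, add $y$ to the covariate side of the matching problem. We claim that there is an augmenting path from $y$. Otherwise every $f_i$ is matched to some $w_{is}$, and the corresponding $g_s$ is matched as well. These $s$ would form a cover of size at most $\nu-m\le k$, a contradiction. So $Z_0+y$ can be matched. Then $\nu+1$ heavy roots together with $Z\setminus Z_0$ form a heaviest set that is confounding. ∎

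## 6 Details on three examples

In this section all disturbances are non-Gaussian, satisfy (T) and have finite means, and the coefficients are generic. Each graph also contains $x\to y$. The first two are those in Figure 1 of Entner et al. (2012).

### 6.1 An omitted confounder

Take $x\leftarrow w\to y$ and $Z=\emptyset$. The only confounding set is $\{w\}$, so $a$ is consistent exactly when $\theta_x>\theta_w$. The residuals remain dependent even then, because $w\in J_x\cap J_y$. Dependent residuals therefore no longer indicate an inconsistent estimator, even generically.

If $\theta_x=\theta_w>1/2$, and the edges from $w$ to $x$ and $y$ have coefficients $\gamma$ and $\beta$, then (11) gives the random limit

$$\alpha+\frac{\beta\gamma\Lambda_w}{\gamma^2\Lambda_w+\Lambda_x}.$$

Estimates from independent studies keep disagreeing, however large the studies are.

### 6.2 An included collider

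Take $x\leftarrow u_1\to w\leftarrow u_2\to y$ and $Z=\{w\}$. The sets linked to $Z+x$ are

$$\{u_1,u_2\},\quad\{u_1,w\},\quad\{x,u_1\},\quad\{x,u_2\},\quad\{x,w\}.$$

Only the first is confounding. So adjusting for the collider is consistent exactly when $\theta_w>\theta_{u_2}$ or $\theta_x>\min(\theta_{u_1},\theta_{u_2})$.

### 6.3 A certified effect without an admissible set

Superimpose the two graphs, with $u_1$ and $u_2$ hidden. Now $w$ is both a confounder and a collider, and neither $\emptyset$ nor $\{w\}$ is admissible.

Let $\theta_w>1/2$, let the other variances be finite, and take $Z=\{w\}$. The only heaviest set for $Z$ is $\{w\}$, so $J_x=\{x,u_1\}$ and $J_y=\{y,u_2\}$. The residuals are asymptotically independent, and

$$\rho=\max\{1-2\theta_w,\ -1/2\}<0.$$

For $\theta_w\ge3/4$ the exponent is $-1/2$, as in a randomized experiment with finite variances.

## 7 An example of an admissible set for which the procedure fails

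We finish by showing that Theorem 2 needs finite means, and that asymptotic independence does not imply acceptance at a fixed level. Let $x=e_x$ be uniform on $[-1,1]$, and let $y=\alpha x+e_y$, where $e_y$ is symmetric stable with index $1/\theta<2$. The empty set is admissible.

The error $\delta=a-\alpha$ equals $\xi^TE_y$, where $\xi_i=(x_i-\bar x)/S_x$. Given $\xi$, it has the distribution of $\|\xi\|_{1/\theta}\,e_y$. Hence $n^{1-\theta}\delta$ converges in distribution to a positive multiple of $e_y$, in agreement with $\rho=\theta-1$.

For $\theta\ge1$ the estimator is inconsistent, as is well known for regression with stable errors. In the Cauchy case $\theta=1$, all moments of order below one are finite. So the moment order in the first statement of Theorem 2(a) cannot be lowered.

For $1/2<\theta<1$ we have $\delta\to0$ but $\sqrt n\,|\delta|\to\infty$ in probability. Up to a factor of modulus one, the function inside the modulus in $D_n$ is

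$$\widehat{\operatorname{cov}}(e^{isx},e^{ite_y})-it\delta\,\widehat{\operatorname{cov}}(e^{isx},xe^{ite_y})+O(t^2\delta^2).$$

The first term has $L^2(\mu)$ norm $O_P(n^{-1/2})$. The second covariance is bounded and converges to $E(e^{ite_y})\operatorname{cov}(e^{isx},x)$, which is not identically zero. Thus $D_n/\delta^2$ tends to a positive constant, and $nD_n\to\infty$.

The mean of $D_n$ over permutations of one residual is at most $1/(n-1)$. By Markov's inequality, the permutation p-value tends to zero. At any fixed level, this version of the test therefore rejects a consistent estimator from a randomized experiment with probability tending to one. The threshold $1/\log n$ of Section 4 accepts it with probability tending to one.

## References

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.

Blattberg, R. and Sargent, T. (1971). Regression with non-Gaussian stable disturbances: some sampling results. *Econometrica* 39.

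Cohen, J. E., Davis, R. A. and Samorodnitsky, G. (2020). Heavy-tailed distributions, correlations, kurtosis and Taylor's Law of fluctuation scaling. *Proc. R. Soc. A* 476.

Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Rev. Inst. Internat. Statist.* 21.

Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* 14.

Entner, D., Hoyer, P. O. and Spirtes, P. (2012). Statistical test for consistent estimation of causal effects in linear non-Gaussian models. *AISTATS*, with supplementary material.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gessel, I. and Viennot, G. (1985). Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58.

Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49.

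Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. and Smola, A. (2008). A kernel statistical test of independence. *NIPS* 20.

Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *J. R. Stat. Soc. B* 84.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.

Lindström, B. (1973). On the vector representations of induced matroids. *Bull. London Math. Soc.* 5.

McCormick, S. T. (1983). *A Combinatorial Approach to Some Sparse Matrix Problems*. PhD thesis, Stanford University.

Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.

Pitman, E. J. G. (1937). Significance tests which may be applied to samples from any populations. II. *Suppl. J. R. Stat. Soc.* 4.

Samorodnitsky, G., Rachev, S. T., Kurz-Kim, J.-R. and Stoyanov, S. V. (2007). Asymptotic distribution of unbiased linear estimators in the presence of heavy-tailed stochastic regressors and residuals. *Probab. Math. Statist.* 27.

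Skitovitch, V. P. (1953). On a property of the normal distribution. *Dokl. Akad. Nauk SSSR* 89.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Stock, J. H. (1987). Asymptotic properties of least squares estimators of cointegrating vectors. *Econometrica* 55.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38.

van der Zander, B., Liśkiewicz, M. and Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270.

Wold, H. and Faxér, P. (1957). On the specification error in regression analysis. *Ann. Math. Statist.* 28.
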